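\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{High-dimensional distribution functions with conditional laws in a convex class: a reduction to one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cP$ be a known convex class of densities on $\RR$, with an integrable envelope and at least two elements. We estimate a distribution function $F$ on $\RR^d$ from $n$ observations, assuming only that the conditional law of each coordinate, given the others, lies in $\cP$. We show that the minimax risk in supremum norm is determined by a modulus of continuity of the one-dimensional class $\cP$, up to constants and a factor of order $\log(nd)$ in the sample size. The upper bound is a confidence band valid for every $n$ and $d$. As an application, we consider an arbitrary random vector in $[-R,R]^d$, with $R$ fixed, plus independent standard Gaussian noise. The distribution function of the sum can be estimated at the rate $n^{-1/2+o(1)}$ in every polynomial dimension, and the sharp threshold for uniform consistency is $\log d\sim(\log n/\log\log n)^2/(2R^2)$. The empirical distribution function requires $d=o(n)$.
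\end{abstract}

\section{Introduction}

Positive linear operators have long been used to smooth the empirical distribution function $Y_n$ (see Vitale \cite{vi}, Babu et al. \cite{bcc}, Leblanc \cite{le}, and, on a hypercube, Babu and Chaubey \cite{bc}). Adell, Alcal\'a and Sang\"uesa \cite{aas,aas2} write such an estimator as an average of $Y_n$ over an auxiliary random variable, and obtain nonasymptotic confidence bands in terms of moduli of smoothness. They also observe in \cite{aas} that, for the uniform law, a random Bernstein polynomial of degree two halves the band given by the Dvoretzky--Kiefer--Wolfowitz (D-K-W) inequality \cite{ma}.

This raises two questions. By how much can $Y_n$ be improved over a whole class of distributions, and which modulus describes the best possible accuracy? In a fixed dimension, the rate $n^{-1/2}$ cannot be improved over any nontrivial convex class. When the dimension $d$ grows, there is much more room. The Vapnik--Chervonenkis (VC) theory gives
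\begin{equation}\label{vc}
\E\|Y_n-F\|\le C\sqrt{d/n}
\end{equation}
for every $F$ on $\RR^d$ (cf. Talagrand \cite{ta}). For $d\le n$, this order is attained by the uniform law on $[0,1]^d$ (Doerr \cite{do}). For that law, we can also shrink the cube so as to exclude each observation by means of its largest coordinate. The resulting box contains no observation, whence
\begin{equation}\label{fail}
\E\|Y_n-F\|\ge 1-\frac{n}{d+1}.
\end{equation}
The same holds for any product of continuous laws. In particular, $Y_n$ satisfies no D-K-W inequality with a prefactor polynomial in $n$ and $d$.

In this paper, we answer both questions, up to a logarithmic factor, for the following family of models. We fix a convex class $\cP$ of densities on $\RR$, all bounded by one function with finite integral $B$. We assume that the conditional law of each coordinate, given all the others, belongs to $\cP$. No smoothness, sparsity or mixing condition is imposed. Let $\cR_{n,d}$ be the minimax risk in supremum norm, and consider the \emph{tail modulus}
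\[
\omega_d(\epsilon)=\sup\left\{1-\frac{1+d\,Q((x,\infty))}{1+d\,P((x,\infty))}:\ x\in\RR,\ P,Q\in\cP,\ H(P,Q)\le\epsilon\right\},
\]
where $H$ is the Hellinger distance. Our main result (Corollary \ref{main}) states that, for all $n$ and $d$,
\begin{equation}\label{intro}
\frac1{224}\,\omega_d\Big(\frac1{2\sqrt n}\Big)\le\cR_{n,d}\le161\max\big(\omega_d(\epsilon_n),\epsilon_n\big),
\qquad \epsilon_n=\sqrt{\frac{\log(4Bn^2d^2)}{n}}.
\end{equation}
Thus, the $d$-dimensional problem is essentially as hard as estimating a single univariate tail probability, of size at least $1/d$, with small \emph{relative} error. The lower bound already holds for independent coordinates. Hence, within the model, arbitrary dependence costs at most a logarithmic factor in the sample size. Each side of (\ref{intro}) gives the exact order for some class $\cP$, so the logarithmic gap cannot be closed in terms of $\omega_d$ alone.

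Our principal application concerns Weierstrass transforms. Let $F$ be the distribution function of $W+Z$, where $W$ has an arbitrary law on $[-R,R]^d$, $R$ is fixed, and $Z$ is an independent standard Gaussian vector. We prove in Theorem \ref{gauss} that the minimax risk is
\[
n^{-(1-a/2)+o(1)},\qquad\hbox{whenever}\quad \log(nd)=(\log n)^{a+o(1)},\quad 1\le a<2,
\]
and we find the threshold for uniform consistency, including its constant. For $d=n^{100}$, say, the rate is $n^{-1/2+o(1)}$, whereas the maximal risk of $Y_n$ tends to $1$.

The closest precedent of (\ref{intro}) is the work of Donoho and Liu \cite{dl}, who showed that a Hellinger modulus governs the estimation of \emph{one} linear functional over a convex class. Juditsky and Nemirovski \cite{jn} and Polyanskiy and Wu \cite{pw} developed this by convex duality, and our Theorem \ref{dual} adapts their idea to relative errors. These results do not give the risk in supremum norm: each single value $F(x)$ can be estimated at the rate $n^{-1/2}$, whatever the dimension. In another direction, Cai and Daskalakis \cite{cd} and Holzman et al. \cite{hms} improve on VC bounds in product spaces by abandoning the empirical measure. Their gains come from restricting the dependence, whereas ours come from information on one-dimensional laws. The other ideas we borrow are the replacement of one coordinate at a time (used for product measures in \cite{cd}), Maurey's random sparsification \cite{pi}, the median of means (cf. \cite{lm}), Assouad's method (cf. \cite{ts}), moment matching for Gaussian mixtures \cite{wy}, and weighted polynomial approximation \cite{st}.

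Section \ref{s2} contains the definitions. In Section \ref{s3}, we construct an approximation of $F$ which, as in \cite{aas}, is an average over an auxiliary probability space. Confidence bands are given in Section \ref{s4}, lower bounds in Section \ref{s5}, and applications in Section \ref{s6}. Section \ref{s7} summarizes the results. The longer proofs are collected in the Appendix.

\section{Conditional classes and the tail modulus}\label{s2}

Throughout, $n$ and $d$ are positive integers, $\|\cdot\|$ is the supremum norm on $\RR^d$, and $\cP$ is a nonempty convex set of absolutely continuous probability laws on $\RR$. If $P$ and $Q$ have densities $p$ and $q$, we write
\[
Pf=\int f\,dP,\qquad t_P(x)=P((x,\infty)),\qquad H^2(P,Q)=\int(\sqrt p-\sqrt q)^2 .
\]
For the upper bounds, we need a function $\psi$ such that
\begin{equation}\label{env}
p\le\psi\ \hbox{ a.e., for every }P\in\cP,\qquad B:=\int\psi<\infty.
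\end{equation}

Let $X=(X_1,\dots,X_d)$ have distribution function $F$. We write $F\in\cF_d$ if, for each $j$, a regular conditional law of $X_j$ given $(X_i)_{i\ne j}$ belongs to $\cP$ almost surely. The subclass in which the coordinates are independent is denoted by $\cF_d^0$. We observe independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, and define
\[
\cR_{n,d}=\inf_{\widehat F}\sup_{F\in\cF_d}\E\|\widehat F-F\|,\qquad
\cR^0_{n,d}=\inf_{\widehat F}\sup_{F\in\cF^0_d}\E\|\widehat F-F\|,
\]
the infima being taken over all estimators.

\begin{example}[\textbf{Latent variable models}]\label{latent}
Let $(P_w)$ be a measurable family of absolutely continuous laws, and let $\cP$ consist of all their mixtures. Suppose that, given an arbitrary random vector $W=(W_1,\dots,W_d)$, the $X_j$ are independent with laws $P_{W_j}$. Then $F\in\cF_d$, because the conditional law of $X_j$ given $(X_i)_{i\neq j}$ is the mixture of $P_w$ with respect to the corresponding conditional law of $W_j$. Every element of $\cF_d^0$ arises in this way. Hence, the minimax risk of this model lies between $\cR^0_{n,d}$ and $\cR_{n,d}$.
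\end{example}

Set $\gamma=d/(d+1)$, so that $\gamma^{-d}\le e$, and define
\begin{equation}\label{theta}
h_x=\gamma1_{(-\infty,x]},\qquad \theta_P(x)=1-Ph_x=\frac{1+d\,t_P(x)}{d+1}\ge\max\Big(t_P(x),\frac1{d+1}\Big).
\end{equation}
With this notation, the tail modulus is
\[
\omega_d(\epsilon)=\sup\left\{1-\theta_Q(x)/\theta_P(x):\ x\in\RR,\ P,Q\in\cP,\ H(P,Q)\le\epsilon\right\}.
\]
The triangle inequality in $L^2$ gives $|\sqrt{\theta_P(x)}-\sqrt{\theta_Q(x)}|\le H(P,Q)$, and therefore
\begin{equation}\label{triv}
1-\frac{\theta_Q(x)}{\theta_P(x)}\le\frac{2H(P,Q)}{\sqrt{\theta_P(x)}}.
\end{equation}
The same is true with $t$ in place of $\theta$. In particular, $\omega_d(\epsilon)\le2\epsilon\sqrt{d+1}$, which corresponds to (\ref{vc}).

In the opposite direction, suppose that $P_0,P_1\in\cP$ satisfy $\tau:=t_{P_1}(x)-t_{P_0}(x)>0$, and put $P_s=(1-s)P_0+sP_1$. The squared Hellinger distance between two mixtures is at most the $\chi^2$-divergence between their mixing laws, so
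\begin{equation}\label{mix}
H^2(P_s,P_{s'})\le\frac{(s-s')^2}{s(1-s)}.
\end{equation}
For $0<\epsilon\le1$, the laws $P=P_{1/2}$ and $Q=P_{(1-\epsilon)/2}$ thus satisfy
\begin{equation}\label{pair}
H(P,Q)\le\epsilon,\qquad \theta_P(x)\ge\tau/2,\qquad 1-\theta_Q(x)/\theta_P(x)\ge\tau\epsilon/4 .
\end{equation}
Consequently, if $\cP$ has at least two elements, then $\omega_d(\epsilon)\ge c\min(\epsilon,1)$, where $c>0$ depends only on $\cP$.

\section{Approximation by random products}\label{s3}

Let $F\in\cF_d$ and $S\subseteq\{1,\dots,d\}$. Let $a_j\ge0$, $j\in S$, be Borel functions with $Pa_j\le c_j$ for all $P\in\cP$, and let $T\ge0$ be a function of $(X_i)_{i\notin S}$. For each $j\in S$ in turn, condition on all the coordinates except $X_j$. This gives
\begin{equation}\label{peel}
\E\, T\prod_{j\in S}a_j(X_j)\le \E\, T\prod_{j\in S}c_j .
\end{equation}
Absolute errors made in the $d$ coordinates may add up. The next result shows that errors relative to the tail do not.

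\begin{thm}\label{tensor}
Let $F\in\cF_d$ and $\delta\ge0$. For $j=1,\dots,d$, let $f_j:\RR\to\RR$ and $h_j:\RR\to[0,1]$ be bounded Borel functions such that
\[
P|f_j|\le1,\qquad |Pf_j-Ph_j|\le\delta(1-Ph_j),\qquad P\in\cP.
\]
Then,
\[
\Big|\E\prod_{j=1}^df_j(X_j)-\E\prod_{j=1}^dh_j(X_j)\Big|\le\delta\Big(1-\E\prod_{j=1}^dh_j(X_j)\Big).
\]
\end{thm}

\begin{proof}
We omit the arguments $X_i$. The difference is the sum over $j$ of
\[
D_j=\E\,(f_j-h_j)\prod_{i<j}f_i\prod_{i>j}h_i.
\]
Conditioning on $(X_i)_{i\ne j}$, and then applying (\ref{peel}), we get
\[
|D_j|\le\delta\,\E\,(1-h_j)\prod_{i<j}|f_i|\prod_{i>j}h_i\le\delta\,\E\,(1-h_j)\prod_{i>j}h_i .
\]
It remains to note that $\sum_j(1-h_j)\prod_{i>j}h_i=1-\prod_ih_i$.
\end{proof}

The tail modulus enters through the following one-dimensional construction.

\begin{thm}\label{dual}
Let $0<\epsilon\le\eta\le1/180$, with $\omega_d(\epsilon)\le\eta$, and set
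\begin{equation}\label{kappa}
\kappa=\frac{\epsilon^2}{90\eta^2}.
\end{equation}
For every $x\in\RR$, there are $q_x\in(0,1]$ and a bounded Borel function $g_x$ such that, with $f_x=1-q_x+q_xg_x$,
\begin{equation}\label{dualeq}
Pg_x^2\le1-\kappa,\qquad |Pf_x-Ph_x|\le9\eta\,(1-Ph_x),\qquad P\in\cP .
\end{equation}
\end{thm}

Let $x=(x_1,\dots,x_d)$. On an auxiliary probability space, with expectation $\widetilde\E$, let $\widetilde S(x)$ be a random set containing each index $j$ independently with probability $q_{x_j}$. Define
\[
m(S,x)=\E\prod_{j\in S}g_{x_j}(X_j),\qquad m(\emptyset,x)=1 .
\]
Expanding the product, we see that $\E\prod_jf_{x_j}(X_j)=\widetilde\E\,m(\widetilde S(x),x)$. Moreover, $\E\prod_jh_{x_j}(X_j)=\gamma^dF(x)$, and the first inequality in (\ref{dualeq}) implies that $P|f_{x_j}|\le1$. Theorem \ref{tensor} therefore yields
\begin{equation}\label{bias}
\big|\gamma^{-d}\,\widetilde\E\,m(\widetilde S(x),x)-F(x)\big|\le9e\eta,\qquad x\in\RR^d,\quad F\in\cF_d .
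\end{equation}
On the other hand, (\ref{peel}) and (\ref{dualeq}) give
\begin{equation}\label{var}
\E\prod_{j\in S}g_{x_j}^2(X_j)\le e^{-\kappa|S|}.
\end{equation}
Thus, $F$ is uniformly close to an average of the quantities $\gamma^{-d}m(S,x)$, and those with $|S|$ much larger than $1/\kappa$ are negligible. The number $1/\kappa$ will play the role that $d$ plays in (\ref{vc}).

\section{Confidence bands}\label{s4}

Assume (\ref{env}), fix $0<\alpha\le1$, and put
\begin{equation}\label{par}
\ell=\log(4Bnd^2/\alpha),\qquad\epsilon=\sqrt{\ell/n},\qquad\eta=\max(\omega_d(\epsilon),\epsilon).
\end{equation}
If $\eta>1/180$, we take $\widehat F\equiv1/2$. Otherwise, we use the functions of Theorem \ref{dual}, as follows.

Let $M=\lceil Bnd\rceil$, and choose a grid $\Gamma=\{z_1,\dots,z_M\}$ with $\int_{-\infty}^{z_i}\psi=(i-1/2)B/M$. We round each $x\in\RR^d$ to a point $x'\in\Gamma^d$, in such a way that the integral of $\psi$ between $x_j$ and $x_j'$ is at most $1/(2nd)$. Since each $X_j$ has a density bounded by $\psi$,
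\begin{equation}\label{round}
|F(x)-F(x')|\le 1/(2n),\qquad F\in\cF_d.
\end{equation}

Let $S\ne\emptyset$, $z\in\Gamma^d$, and $k=\lceil8|S|\ell\rceil$. If $k\le n$, take $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations, average $\prod_{j\in S}g_{z_j}(X^{(r)}_j)$ over each block, and let $\widehat m(S,z)$ be a median of these $k$ averages. If $k>n$, let $\widehat m(S,z)=0$. Finally, let $\widehat m(\emptyset,z)=1$. Our estimator is
\begin{equation}\label{est}
\widehat F(x)=\gamma^{-d}\,\widetilde\E\,\widehat m(\widetilde S(x'),x'),
\end{equation}
truncated to the interval $[0,1]$.

\begin{thm}\label{upper}
Let $\cP$ be convex and satisfy (\ref{env}), and let $\eta$ be as in (\ref{par}). For all $n$ and $d$, and every $F\in\cF_d$, we have
\[
\mathbb P\big(\|\widehat F-F\|>160\,\eta\big)\le\alpha .
\]
\end{thm}

The construction depends on $\cP$, $n$, $d$ and $\alpha$, but not on the unknown $F$. Unlike the estimators in \cite{aas}, (\ref{est}) is neither positive nor linear in $Y_n$: the functions $g_x$ need not take values in $[0,1]$, and medians replace means. These functions are solutions of one-dimensional convex problems. We make no claim about the cost of computing them, and the numerical constants have not been optimized.

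\section{Lower bounds and the minimax risk}\label{s5}

The following lower bound does not require (\ref{env}).

\begin{thm}\label{lower}
Let $\cP$ be convex. If $P,Q\in\cP$ and $x\in\RR$ satisfy
\begin{equation}\label{lowcond}
nH^2(P,Q)\le\tfrac12\log\max\big(2,d\,\theta_P(x)\big),
\end{equation}
then
\[
\cR^0_{n,d}\ge\frac1{224}\Big(1-\frac{\theta_Q(x)}{\theta_P(x)}\Big).
\]
\end{thm}

Condition (\ref{lowcond}) holds if $H(P,Q)\le1/(2\sqrt n)$. Taking $\alpha=1/n$ in Theorem \ref{upper}, we arrive at the main result.

\begin{cor}\label{main}
Let $\cP$ be convex and satisfy (\ref{env}), and let $\epsilon_n^2=n^{-1}\log(4Bn^2d^2)$. For all $n$ and $d$,
\[
\frac1{224}\,\omega_d\Big(\frac1{2\sqrt n}\Big)\le\cR^0_{n,d}\le\cR_{n,d}\le161\max\big(\omega_d(\epsilon_n),\epsilon_n\big).
\]
\end{cor}

\begin{cor}\label{dep}
In the setting of Corollary \ref{main}, assume that $\cP$ has at least two elements. There are constants $c,C>0$, depending only on $\cP$, such that
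\begin{equation}\label{logd}
\cR_{n,d}\le C\omega_d(\epsilon_n),\qquad\cR^0_{n,d}\ge c\min\Big(1,\sqrt{\frac{\log(2d)}n}\Big).
\end{equation}
Moreover,
\[
\cR_{n,d}\le C\,\cR^0_{n',d},\qquad\hbox{whenever}\quad n'=\Big\lfloor\frac{n}{4\log(4Bn^2d^2)}\Big\rfloor\ge1 .
\]
\end{cor}

Indeed, (\ref{logd}) follows by combining (\ref{pair}) with Corollary \ref{main} and with Theorem \ref{lower}, respectively. The last assertion then follows from Corollary \ref{main}, because $\epsilon_n\le1/(2\sqrt{n'})$.

\begin{rem}\label{sets}
The proofs use the structure of the real line only in (\ref{round}). They apply equally to a dominated convex class on a standard Borel space $E$, and to the probabilities of all products $A_1\times\dots\times A_d$ with factors in a family $\mathcal A$ of Borel sets containing $E$. One replaces $t_P(x)$ by $P(E\setminus A)$. The grid becomes a collection of $M$ members of $\mathcal A$, if one exists, approximating every $A\in\mathcal A$ within $1/(2nd)$ in the distance $\sup_{P\in\cP}P(A\triangle A')$. One then takes $\ell=\log(3dM/\alpha)$. Under (\ref{env}), this covers all rectangles in $\RR^d$.
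\end{rem}

\begin{rem}
The assumption on conditional laws cannot be replaced by the same assumption on marginal laws, even if $\cP$ consists of the uniform law alone. Let $U$ be uniform on $[0,1]$ and $d\ge2$. Let $Q$ be the law of $(U,U)$. Let $P$ be that of $(U,U')$, where $U'=2-2/d-U$ if $U>1-2/d$, and $U'=U$ otherwise. Then $H^2(P,Q)\le4/d$, and the complement of $[0,1-1/d]^2$ has probability $2/d$ under $P$ and $1/d$ under $Q$. Apply Theorem \ref{lower} to the mixtures of $P$ and $Q$ on $E=[0,1]^2$. It shows that the minimax risk over laws on $[0,1]^{2d}$ with uniform marginals is at least $1/672$ whenever $n\le d/16$.
\end{rem}

\section{Weierstrass-type models}\label{s6}

Fix $R>0$. In this section, $F$ is the distribution function of
\begin{equation}\label{model}
X=W+Z,
\end{equation}
where $W$ has an arbitrary unknown law on $[-R,R]^d$. The noise $Z$ is independent of $W$, and its coordinates are independent with a common known density. Thus, $F$ is the image of the distribution function of $W$ under a $d$-variate Weierstrass-type operator, in the terminology of \cite{aas}. This is a case of Example \ref{latent}, so the minimax risk $\cR^W_{n,d}$ satisfies $\cR^0_{n,d}\le\cR^W_{n,d}\le\cR_{n,d}$. Constants may now depend on $R$ and on the noise density.

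\begin{example}[\textbf{Bounded noise}]\label{bounded}
Suppose that $Z_1$ has a finite essential supremum $z$, as happens for Steklov operators. Let $P_0$ and $P_1$ be the laws of $Z_1-R$ and $Z_1+R$. At $x=z-R$, we have $t_{P_0}(x)=0$ and $\tau:=t_{P_1}(x)>0$. In (\ref{mix}), take $s=1/(2d)$ and $s'=(1-r)s$, where $r=\min(1,\epsilon\sqrt d)$. This gives $\omega_d(\epsilon)\ge\tau r/3$. By Theorem \ref{lower} and (\ref{vc}),
\[
\cR^W_{n,d}\asymp\cR_{n,d}\asymp\min\big(1,\sqrt{d/n}\big).
\]
Therefore, the order of $Y_n$ cannot be improved, however smooth the noise density may be.
\end{example}

\begin{example}[\textbf{Laplace noise}]\label{laplace}
Let $Z_1$ have density $e^{-|y|}/2$, so that (\ref{env}) holds with $B=1+R$. For every $P\in\cP$, we have $t_P(x)\ge e^{-2R}/2$ if $x\le R$, and $t_P(x)=e^{R-x}t_P(R)$ if $x>R$. Since $\theta_Q/\theta_P\ge\min(1,t_Q/t_P)$, we get from (\ref{triv}) that $\omega_d(\epsilon)\le3e^R\epsilon$. By (\ref{logd}),
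\[
\cR^W_{n,d}\asymp\cR_{n,d}\asymp\min\big(1,\sqrt{\log(2d)/n}\big),\qquad d\ge n .
\]
\end{example}

The lower bound in Corollary \ref{main} has the exact order in Example \ref{bounded}. The upper bound has the exact order in Example \ref{laplace} when $n\le d\le e^n$. Gaussian noise lies between these two cases. Denote
\[
k_n=\frac{\log n}{\log\log n}.
\]

\begin{thm}\label{gauss}
Let $Z$ in (\ref{model}) be standard Gaussian, let $R>0$ be fixed, and let $d=d(n)$. The following statements hold as $n\to\infty$.
\begin{enumerate}[(a)]
\item If $\log(nd)=(\log n)^{a+o(1)}$ for some $1\le a<2$, then
\[
\cR^W_{n,d}=n^{-(1-a/2)+o(1)}.
\]
\item Let $0<\delta<1$. If $R\sqrt{2\log d}\le(1-\delta)k_n$, then $\cR^W_{n,d}\to0$. If $R\sqrt{2\log d}\ge(1+\delta)k_n$, then $\cR^W_{n,d}\ge1/672$ for all large $n$.
\end{enumerate}
\end{thm}

In terms of $d$, the critical sample size in part (b) is
\[
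n=\exp\Big((1+o(1))\frac{R}{\sqrt2}\sqrt{\log d}\,\log\log d\Big).
\]
It grows faster than every power of $\log d$ and more slowly than every positive power of $d$.

\section{Conclusions}\label{s7}

We have obtained the following results for a distribution function whose conditional laws lie in a known convex class with an integrable envelope and at least two elements.
\begin{enumerate}[(a)]
\item There is a confidence band, valid for all $n$ and $d$, whose length is given by the tail modulus of that class.
\item The same modulus bounds the risk of every estimator from below. The two bounds agree up to constants and a factor of order $\log(nd)$ in the sample size, and each is attained in an example.
\item Up to that factor, the problem is no harder than it is for independent coordinates.
\item For a bounded signal plus noise, smoothness alone does not determine the gain over $Y_n$. Uniform consistency holds if and only if $d=o(n)$ for bounded noise, and if and only if $\log d=o(n)$ for Laplace noise. For Gaussian noise, the threshold is $\log d\sim k_n^2/(2R^2)$.
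\end{enumerate}

\appendix
\section{Appendix. Proofs}

We use the following form of the minimax theorem (Fan \cite{fa}). Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If $\Psi:\mathcal U\times\mathcal Y\to\RR$ is convex and lower semicontinuous in $u$, and concave in $y$, then $\min_u\sup_y\Psi=\sup_y\min_u\Psi$.

\begin{proof}[Proof of Theorem \ref{dual}]
Fix $x$, and identify measures with their densities. For an integrable function $m$, write $\theta(m)=\int(1-h_x)m$. By convexity, the cone $\mathcal C=\{cP:c>0,\ P\in\cP\}$ is closed under addition. Set
\[
\theta_*=\inf_{P\in\cP}\theta(P)>0,\qquad \mathcal K=\{m\in\mathcal C:\theta(m)=\theta_*\},\qquad V=\eta^2/\epsilon^2 .
\]
The set $\mathcal K$ is convex and consists of the functions $\theta_*P/\theta(P)$, $P\in\cP$. It contains an element $m_*$ of total mass at least $1/2$.

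\emph{Step 1.} Let $m_0,m_1\in\mathcal C$ have masses at least $1/2$, with $\theta(m_0)\le(1-3\eta)\theta(m_1)$. We claim that
\begin{equation}\label{sep}
D:=\int\frac{(m_1-m_0)^2}{m_0+m_1}>\frac{\epsilon^2}2,
\end{equation}
where $0/0=0$. Write $m_i=b_i^2P_i$, with $P_i\in\cP$ and $b_i\ge2^{-1/2}$. Then,
\[
D\ge\int(\sqrt{m_1}-\sqrt{m_0})^2=(b_1-b_0)^2+b_0b_1H^2(P_0,P_1).
\]
If (\ref{sep}) failed, we would have $H(P_0,P_1)\le\epsilon$ and $b_0/b_1\ge1-\epsilon\ge1-\eta$. Since $\omega_d(\epsilon)\le\eta$, this would give $\theta(m_0)/\theta(m_1)\ge(1-\eta)^3>1-3\eta$, a contradiction.

\emph{Step 2.} Let $\mathcal U$ be the closed ball of radius $18\eta/\epsilon^2$ in $L^\infty(\RR)$, with the weak$^*$ topology. Consider the convex set
\[
\Sigma=\{a\mu-(1-a)\nu:\ 0\le a\le1,\ \mu,\nu\in\mathcal K\},
\]
and the function
\[
\Psi(u;\sigma,\rho)=\frac{\theta(\sigma)}{\theta_*}-\int u\sigma+\frac{\eta}{9V}\int u^2\rho,\qquad u\in\mathcal U,\quad(\sigma,\rho)\in\Sigma\times\mathcal K .
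\]
It is affine in $(\sigma,\rho)$. It is convex and lower semicontinuous in $u$, since $\int u^2\rho=\sup_{v\in L^\infty}\int(2uv-v^2)\rho$.

We show that $\min_u\Psi\le9\eta$ for each $(\sigma,\rho)$. Let $\sigma=a\mu-(1-a)\nu$ and $\Delta=\theta(\sigma)/\theta_*=2a-1$. If $\Delta\le9\eta$, take $u=0$. Otherwise, put $s=9\eta/\Delta<1$ and
\[
m_0=m_*+\rho+(1-a)\nu,\qquad m_1=m_0+s\sigma=m_*+\rho+(1-s)(1-a)\nu+sa\mu .
\]
Both functions belong to $\mathcal C$ and dominate $m_*+\rho$. Moreover,
\[
\theta(m_1)-\theta(m_0)=9\eta\theta_*,\qquad\theta(m_1)\le3\theta_* .
\]
Hence, (\ref{sep}) holds, and
\[
u=\frac{9\eta}{D}\,\frac{m_1-m_0}{m_0+m_1}
\]
belongs to $\mathcal U$. We have $\int u\sigma=9\eta/s=\Delta$. Since $\rho\le(m_0+m_1)/2$, we also have $\int u^2\rho\le81\eta^2/(2D)\le81V$. Thus, $\Psi(u;\sigma,\rho)\le9\eta$.

By the minimax theorem, there is a single bounded Borel function $u$ such that $\Psi(u;\sigma,\rho)\le9\eta$ for all $(\sigma,\rho)$. Choosing $\rho=\theta_*P/\theta(P)$ and $\sigma\in\{\rho,-\rho,0\}$, we obtain
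\begin{equation}\label{u}
|\theta_*Pu-\theta(P)|\le9\eta\,\theta(P),\qquad\theta_*Pu^2\le81V\theta(P),\qquad P\in\cP.
\end{equation}

\emph{Step 3.} If $\theta_*\ge\kappa$, take $q_x=1$ and $g_x=h_x$. Then $f_x=h_x$, and $Pg_x^2\le Ph_x\le1-\kappa$.

If $\theta_*<\kappa$, take $q_x=\theta_*/\kappa$ and $g_x=1-\kappa u$. Then $f_x=1-\theta_*u$, and the second inequality in (\ref{dualeq}) is the first one in (\ref{u}). Finally, since $\kappa V=1/90$ and $18\eta\le1/10$, (\ref{u}) gives
\[
Pg_x^2=1-2\kappa Pu+\kappa^2Pu^2\le1-\kappa\frac{\theta(P)}{\theta_*}\Big(2-18\eta-\frac9{10}\Big)\le1-\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
If $\eta>1/180$, then $\|\widehat F-F\|\le1/2<160\eta$. Assume that $\eta\le1/180$.

Fix $S$ with $|S|=K\ge1$, and $z\in\Gamma^d$. Let $v=e^{-\kappa K}$ and $k=\lceil8K\ell\rceil$. Since $\ell>1$, we have $k\le9K\ell$. Suppose that $k\le n$. By (\ref{var}), each block average has variance at most $2kv/n$. It therefore differs from $m(S,z)$ by more than $\sqrt{8kv/n}$ with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the blocks with probability at most $e^{-k/8}\le e^{-K\ell}$. Outside this event,
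\begin{equation}\label{mom}
|\widehat m(S,z)-m(S,z)|\le\sqrt{\frac{8kv}n}\le\epsilon\sqrt{72Ke^{-\kappa K}}\le\epsilon\sqrt{\frac{72}{e\kappa}}\le49\eta,
\end{equation}
where we have used (\ref{kappa}). If $k>n$, then (\ref{mom}) always holds, because $|m(S,z)|\le\sqrt v$.

Both $m(S,z)$ and $\widehat m(S,z)$ depend only on $S$ and $(z_j)_{j\in S}$. There are at most $(dM)^K$ such choices with $|S|=K$, and $dMe^{-\ell}\le\alpha/2$. Hence, (\ref{mom}) holds for all $S$ and $z$ simultaneously, except on an event of probability at most $\sum_{K\ge1}(\alpha/2)^K\le\alpha$. When it does, (\ref{bias}), (\ref{round}) and (\ref{est}) give
\[
\|\widehat F-F\|\le49e\eta+9e\eta+\frac1{2n}\le160\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Write $\theta=\theta_P(x)$ and $r=1-\theta_Q(x)/\theta$. We may assume that $r>0$. Let $\overline Q=(P+Q)/2\in\cP$. By (\ref{theta}) and the inequality $(\sqrt p+\sqrt q)^2\le2(p+q)$,
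\begin{equation}\label{low1}
t_P(x)\le\theta,\qquad t_P(x)-t_{\overline Q}(x)\ge\frac{r\theta}2,\qquad\chi^2(P,\overline Q)=\int\frac{(p-q)^2}{2(p+q)}\le H^2(P,Q).
\end{equation}
Let $k=\lceil1/(2\theta)\rceil$ and $b=\lfloor d/k\rfloor$. Then $k\le\min(d,1/\theta)$, so that $b+1\ge\max(2,d\theta)$.

Choose $k$ disjoint groups of $b$ coordinates. For $v\in\{0,\dots,b\}^k$, let $S_v$ contain the $v_i$-th coordinate of the $i$-th group, for each $i$ with $v_i\ne0$. Let $F_v\in\cF_d^0$ have marginal law $P$ on the coordinates in $S_v$, and $\overline Q$ on all the others.

Suppose that $v$ and $v'$ differ in $N(v,v')\ge1$ places. Interchanging them if necessary, the set $J=S_v\setminus S_{v'}$ satisfies $N(v,v')/2\le|J|\le k$. Set the arguments indexed by $J$ equal to $x$, and let the others tend to infinity. Since $(1-\theta)^{k-1}\ge1-(k-1)\theta\ge1/2$, we get from (\ref{low1})
\[
\|F_v-F_{v'}\|\ge(1-t_{\overline Q}(x))^{|J|}-(1-t_P(x))^{|J|}\ge|J|\frac{r\theta}{2}(1-\theta)^{k-1}\ge\frac{rN(v,v')}{16k}.
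\]
Given an estimator $\widehat F$, let $\widehat v$ minimize $\|\widehat F-F_{\widehat v}\|$. By the triangle inequality,
\begin{equation}\label{low2}
\|\widehat F-F_v\|\ge\frac{rN(v,\widehat v)}{32k}.
\end{equation}

Now let $v$ be uniformly distributed. The data outside the $i$-th group are independent of the pair formed by $v_i$ and the data in that group. Let $L_l$ be the likelihood ratio of the latter data under $v_i=l$ with respect to $v_i=0$, and let $\E_0$ denote expectation under $v_i=0$. By (\ref{lowcond}) and (\ref{low1}),
\[
\E_0L_l^2\le(1+\chi^2(P,\overline Q))^n\le\sqrt{b+1}.
\]
Therefore,
\[
\mathbb P(\widehat v_i=v_i)\le\frac{\E_0\max_lL_l}{b+1}\le\frac{\big(\sum_{l=0}^b\E_0L_l^2\big)^{1/2}}{b+1}\le(b+1)^{-1/4}\le2^{-1/4}<\frac67 .
\]
Thus, $\E N(v,\widehat v)\ge k/7$, and the result follows from (\ref{low2}).
\end{proof}

We turn to Theorem \ref{gauss}. From now on, $c$ and $C$ are positive constants that may change from line to line. They depend only on $R$ and on parameters declared to be fixed. Let $\varphi$ be the standard normal density, and let $\mathit{He}_j$ be the monic Hermite polynomials orthogonal with respect to $\varphi$. Condition (\ref{env}) holds with $B=1+2R\varphi(0)$.

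If $P\in\cP$ has mixing law $G$ on $[-R,R]$, then $t_P(x)=\int T_x\,dG$, where $T_x$ is the entire function
\[
T_x(\zeta)=\int_x^\infty\varphi(y-\zeta)\,dy=\varphi(x)e^{x\zeta}\int_0^\infty e^{-xs-(s-\zeta)^2/2}\,ds .
\]
For $x\ge0$ and $A=e^{-x^2/2}$, this formula gives
\begin{equation}\label{mills}
|T_x(\zeta)|\le Ae^{x\operatorname{Re}\zeta+(\operatorname{Im}\zeta)^2/2},\quad\zeta\in\mathbb C;\qquad T_x(w)\ge\frac{cAe^{xw}}{1+x},\quad -R\le w\le R.
\end{equation}
For the lower bound, restrict the last integral to $s\le1/(1+x)$.

The first auxiliary result collects standard moment comparisons (cf. Wu and Yang \cite{wy}).

\begin{lem}\label{moments}
Let $P,Q\in\cP$ have mixing laws $G,G'$, and let $\Delta_j=\int w^j\,d(G-G')$.
\begin{enumerate}[(a)]
\item $|\Delta_j|\le2H(P,Q)\sqrt{j!\,(1+R^2)^j}$, for all $j\ge0$.
\item If $k\ge2$ and $\Delta_j=0$ for all $j<k$, then $H^2(P,Q)\le C^k/k!$.
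\end{enumerate}
\end{lem}

\begin{proof}
From $\mathit{He}_j(w+y)=\sum_i\binom jiw^{j-i}\mathit{He}_i(y)$, we get $\E\mathit{He}_j(w+Z_1)=w^j$ and
\[
\E\mathit{He}_j^2(w+Z_1)=\sum_{i=0}^j\binom ji^2i!\,w^{2(j-i)}\le j!\,(1+w^2)^j.
\]
Part (a) follows by applying Schwarz's inequality to $\Delta_j=\int\mathit{He}_j\,(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)$.

In part (b), translate $G$ and $G'$ so that their common mean is $0$. They are then supported in $[-2R,2R]$, have variances at most $R^2$, and still have the same moments of order less than $k$. Jensen's inequality gives $q\ge e^{-R^2/2}\varphi$. Also, $(p-q)/\varphi=\sum_j\Delta_j\mathit{He}_j/j!$, where the $\Delta_j$ now refer to the translated laws. Hence,
\[
H^2(P,Q)\le\int\frac{(p-q)^2}{q}\le e^{R^2/2}\sum_{j\ge k}\frac{4(2R)^{2j}}{j!}\le\frac{C^k}{k!}.\qedhere
\]
\end{proof}

The second one shows that $Rx$ is the critical degree for approximating $T_x$ with small relative error. It is the source of the constant in Theorem \ref{gauss}(b).

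\begin{lem}\label{poly}
Fix $0<\lambda<1$.
\begin{enumerate}[(a)]
\item If $k\ge1$ and $0\le Rx\le\lambda k$, there is a polynomial $\Pi$ of degree less than $k$ such that $|\Pi-T_x|\le Ce^{-ck}T_x$ on $[-R,R]$.
\item If $Rx=k/\lambda$ and $k$ is large enough, no polynomial $\Pi$ of degree at most $k$ satisfies $|\Pi-T_x|\le T_x/2$ on $[-R,R]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\tau=Rx/k\le\lambda$, and consider the probability measure
\[
\mu(dy)=\frac{1-\tau y}{\pi\sqrt{1-y^2}}\,dy,\qquad -1<y<1 .
\]
For $v=(z+1/z)/2$ with $|z|>1$, we have $v-\cos t=(z/2)(1-e^{it}/z)(1-e^{-it}/z)$. Expanding the logarithms and integrating against $(1-\tau\cos t)\,dt/\pi$ on $[0,\pi]$, we find
\begin{equation}\label{pot}
\int\log|v-y|\,\mu(dy)=\log|z/2|+\tau\operatorname{Re}(1/z).
\end{equation}
Divide $[-1,1]$ into $k$ intervals of $\mu$-measure $1/k$, and pick an interior point $y_i$ of each. Put
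\[
N(v)=\prod_{i=1}^k(v-y_i),\qquad\Lambda(v)=2^kN(v)e^{-\tau kv}.
\]

For $0<s\le1$, let $\mathcal E_s$ be the ellipse described by $v$ when $|z|=e^s$. If $v\in\mathcal E_s$ and $y\in[-1,1]$, then $s^2/2\le\cosh s-1\le|v-y|\le3$. The function $y\mapsto\log|v-y|$ has at most two intervals of monotonicity, so its total variation is at most $2\log(6/s^2)$. This variation bounds the difference between $\log|N(v)|$ and $k$ times (\ref{pot}). Since $\operatorname{Re}(v-1/z)=\sinh s\cos(\arg z)$, we conclude that
\begin{equation}\label{Lam}
\big|\log|\Lambda(v)|-k\big(s-\tau\sinh s\cos(\arg z)\big)\big|\le2\log(6/s^2),\qquad v\in\mathcal E_s .
\end{equation}
Taking $s=1/k$ and using the maximum principle, we get $|\Lambda|\le Ck^4$ on $[-1,1]$. Next, fix $s_0\in(0,1]$ with $\lambda\sinh s_0<s_0$. By (\ref{Lam}), $|\Lambda|\ge ce^{ck}$ on $\mathcal E_{s_0}$.

Let $\Pi$ interpolate $T_x$ at $Ry_1,\dots,Ry_k$. Hermite's remainder formula reads
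\[
T_x(Rv)-\Pi(Rv)=\frac{N(v)}{2\pi i}\oint_{\mathcal E_{s_0}}\frac{T_x(R\zeta)}{N(\zeta)(\zeta-v)}\,d\zeta,\qquad -1\le v\le1 .
\]
By (\ref{mills}), $|T_x(R\zeta)|\le CA|e^{\tau k\zeta}|$ on $\mathcal E_{s_0}$. The bounds on $\Lambda$ then give
\[
|T_x(Rv)-\Pi(Rv)|\le Ck^4e^{-ck}Ae^{\tau kv}\le Ck^4(1+x)e^{-ck}\,T_x(Rv).
\]
As $x\le k/R$, part (a) follows after decreasing $c$.

(b) Suppose that such a polynomial exists. Put $w=-R+\lambda R(1+v)$, where $-1\le v\le2/\lambda-1$, so that $xw=k-Rx+kv$. By (\ref{mills}), the polynomial $\Pi_1(v)=\Pi(w)e^{Rx-k}/A$ satisfies
\[
\frac{ce^{kv}}{1+x}\le\Pi_1(v)\le2e^{kv},\qquad-1\le v\le2/\lambda-1 .
\]
The function $z^{-k}e^{-k/z}\Pi_1((z+1/z)/2)$ is holomorphic on $|z|\ge1$, including infinity. Its modulus is at most $2$ on $|z|=1$, and hence on $|z|\ge1$. Evaluate it at $z=e^s$, where $s>0$ and $\cosh s=2/\lambda-1$. This gives $e^{k(\sinh s-s)}\le C(1+x)$, which is false for large $k$.
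\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
If $k/k_n\to b\in(0,\infty)$, then
\begin{equation}\label{scale}
C^k=n^{o(1)},\qquad k^k=n^{b+o(1)},\qquad k!=n^{b+o(1)}.
\end{equation}

\emph{Upper bounds.} In part (a) and in the first case of part (b), we have $\log d=O((\log n)^2)$, so that $\epsilon_n=n^{-1/2+o(1)}$. By Corollary \ref{main}, it suffices to bound $r=1-\theta_Q(x)/\theta_P(x)$, uniformly over $x$ and over $P,Q\in\cP$ with $H(P,Q)\le\epsilon_n$ and $t_Q(x)\le t_P(x)$.

Let $x_*=R+\sqrt{2\log(nd)}$. In both cases, $x_*=O(k_n)$. If $x<0$, then $\theta_P(x)\ge T_0(-R)$, and $r\le C\epsilon_n$ by (\ref{triv}). If $x>x_*$, then $r\le d\,t_P(x)\le1/n$. We may therefore assume that $0\le x\le x_*$. For such $x$, (\ref{theta}) and (\ref{mills}) give, uniformly,
\begin{equation}\label{red}
r\le\frac{t_P(x)-t_Q(x)}{t_P(x)},\qquad t_P(x)\ge An^{-o(1)}.
\end{equation}

In part (a), let $k=\lceil k_n\rceil$ and $\varrho=k/x_*=(\log n)^{1-a/2+o(1)}$. For large $n$, we have $\varrho\ge2R$ and $\varrho^2\le k$. By (\ref{mills}) and Cauchy's estimate on $|\zeta|=\varrho$, the $j$-th Taylor coefficient of $T_x$ at $0$ is at most $Ae^{2k}\varrho^{-j}$ in absolute value. We use Lemma \ref{moments}(a) for $j<k$, and the bound $|\Delta_j|\le2R^j$ for $j\ge k$, to obtain
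\begin{align*}
t_P(x)-t_Q(x)&\le2Ae^{2k}\Big(\epsilon_n\sum_{j<k}\Big(\frac{(1+R^2)k}{\varrho^2}\Big)^{j/2}+\sum_{j\ge k}\Big(\frac R\varrho\Big)^j\Big)\\
&\le AC^k\big(\epsilon_nk^{k/2}+1\big)\varrho^{-k}=An^{-(1-a/2)+o(1)}.
\end{align*}
By (\ref{red}), and since $1-a/2\le1/2$, this proves the upper bound in (a).

In part (b), let $k=\lfloor(1-\delta/2)k_n\rfloor$. Since $\sqrt{\log n}=o(k_n)$, there is a fixed $\lambda<1$ such that $Rx_*\le\lambda k$ for large $n$. Let $\Pi$ be as in Lemma \ref{poly}(a). Expanding $\Pi$ in Chebyshev polynomials, we see that its coefficients in the monomial basis are bounded by $C^k\max_{[-R,R]}|\Pi|$. By (\ref{mills}), this is at most $An^{o(1)}$. Hence, Lemma \ref{moments}(a) and (\ref{scale}) give
\[
t_P(x)-t_Q(x)\le2Ce^{-ck}t_P(x)+\Big|\int\Pi\,d(G-G')\Big|\le2Ce^{-ck}t_P(x)+An^{o(1)}\epsilon_nk^{k/2}.
\]
As $\epsilon_nk^{k/2}=n^{-\delta/4+o(1)}$, it follows from (\ref{red}) that $r\to0$ uniformly.

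\emph{Lower bound in (a).} The case $a=1$ follows from (\ref{logd}). Let $1<a<2$, and fix $b>1$. Put $k=\lceil bk_n\rceil$ and $x=\sqrt{\log d}=(\log n)^{a/2+o(1)}$. Then $x/\sqrt k\to\infty$ and $x/k\to0$.

Place the mass $2^{1-k}\binom kj$ at the point $-R+2Rj/k$, $j=0,\dots,k$. The masses with $k-j$ even form a probability law $G$, and the remaining ones form a probability law $G'$. By the mean value theorem for $k$-th forward differences, every smooth real function $f$ satisfies
\[
\int f\,d(G-G')=2^{1-k}(2R/k)^kf^{(k)}(w),\qquad\hbox{for some }w\in[-R,R].
\]
In particular, $\Delta_j=0$ for $j<k$. By Lemma \ref{moments}(b) and (\ref{scale}), the corresponding mixtures satisfy $H^2(P,Q)\le1/(4n)$ for large $n$.

On the other hand, $T_x^{(k)}(w)=\mathit{He}_{k-1}(x-w)\varphi(x-w)$. All the zeros of $\mathit{He}_{k-1}$ lie in $(-2\sqrt k,2\sqrt k)$. Thus, for large $n$, we have $T_x^{(k)}(w)\ge c(x/2)^{k-1}Ae^{-Rx}$ on $[-R,R]$. For large $n$, we also have $t_P(x)\ge T_x(-R)\ge1/d$, whence $\theta_P(x)\le2t_P(x)\le2Ae^{Rx}$. Therefore,
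\[
1-\frac{\theta_Q(x)}{\theta_P(x)}=\gamma\,\frac{t_P(x)-t_Q(x)}{\theta_P(x)}\ge C^{-k}\Big(\frac xk\Big)^k=n^{-b(1-a/2)+o(1)}.
\]
We apply Theorem \ref{lower}, and then let $b$ decrease to $1$.

\emph{Lower bound in (b).} Let $\lambda=1/(1+\delta/3)$, $k=\lceil k_n/\lambda\rceil$ and $x=k/(\lambda R)$. Since $\lambda^{-2}<1+\delta$, we have $x+R\le(1-c)\sqrt{2\log d}$ for large $n$. Hence, $T_x(-R)\ge1/d$ for large $n$.

By Lemma \ref{poly}(b), the distance in $C[-R,R]$ from the constant $1$ to the subspace $\{\Pi/T_x:\deg\Pi\le k\}$ is at least $1/2$. The Hahn--Banach and Riesz theorems provide a signed measure $\nu$ which annihilates this subspace, has total variation $1$, and satisfies $\nu([-R,R])\ge1/2$. Its positive part $\nu_+$ has mass at least $3/4$, and its negative part $\nu_-$ has mass at most $1/4$.

The measures $T_x^{-1}\nu_+$ and $T_x^{-1}\nu_-$ have the same moments of orders $0,\dots,k$. Dividing them by their common mass, we get mixing laws $G$ and $G'$ such that $t_Q(x)\le t_P(x)/3$. By Lemma \ref{moments}(b) and (\ref{scale}), $H^2(P,Q)\le1/(4n)$ for large $n$. Finally, as $d\,t_P(x)\ge1$,
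\[
\frac{\theta_Q(x)}{\theta_P(x)}\le\frac{1+d\,t_P(x)/3}{1+d\,t_P(x)}\le\frac23 .
\]
Theorem \ref{lower} now gives $\cR^W_{n,d}\ge\cR^0_{n,d}\ge1/672$.
\end{proof}

\end{document}
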